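# The golden-rule time bounds local relaxation at infinite temperature under highly connected two-body perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an arbitrary local spin-1/2 Hamiltonian with local energy scale $W$, perturbed by Gaussian two-body couplings with strength $\lambda$ per spin, a positive semidefinite variance matrix, and large coordination number. We prove that after a local disturbance of the infinite-temperature state, local observables at most sites relax on the time scale $1/\Gamma$, where $\Gamma=\lambda^2/\sqrt{4W^2+8\lambda^2}$. Their mean square deviation from equilibrium over a time $T$ is $O(1/\ln\Gamma T)$, and is bounded by an inverse power of $\Gamma T$ if the unperturbed spins do not interact. The coordination number must exceed a threshold that depends on $W$, $\lambda$ and $T$, but not on the system size. Nothing is assumed about the unperturbed dynamics. A lower bound for random-field Ising Hamiltonians shows that the time scale is optimal at every $\lambda$.

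## I. Introduction

How long can a many-body system that fails to thermalize keep its local memory once it is weakly perturbed? The customary answer is Fermi's golden rule, which gives a time of order $\lambda^{-2}$. The rule presupposes a smooth continuum of transitions, and a non-thermalizing system need not have one.

Dabelow and Reimann [1,2], following Deutsch [3], treated this question by drawing the perturbation from an ensemble of banded random matrices. They found that the unperturbed signal is multiplied by a damping function whose time scale depends on two parameters, a strength and a band width. Their ensembles have independent matrix elements, whereas physical perturbations are sums of few-body terms. Ref. [1] closes by asking how much this difference matters.

We address that question for two-body perturbations of large coordination number at infinite temperature. A common damping function for all observables turns out to be impossible (Sec. II). The two-parameter time scale, however, survives as a worst-case bound for every local unperturbed Hamiltonian, and this bound is attained. The reason is that the spins supply each other's noise, which therefore contains the frequencies at which they can respond.

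The results are stated in Sec. III. Section IV reduces the dynamics to a self-consistent noise problem, and Sec. V derives the bound. Earlier work is discussed in Sec. VI, and optimality is proved by the examples in Sec. VII.

## II. Setting the stage

We consider $n$ spins with Pauli matrices $\sigma_x^a$, $a=1,2,3$, and the Hamiltonian $H=H_0+\lambda V$ with $\lambda>0$. The unperturbed part is

$$H_0=\sum_Z h_Z,\qquad \sum_{Z\ni x}\|h_Z\|\le W\quad\text{for all }x. \tag{1}$$

Here $h_Z$ is Hermitian and acts on the set of sites $Z$. For some fixed $k\ge2$, each $Z$ has at most $k$ sites and each site lies in at most $k$ sets. Thus $H_0$ may be integrable, localized or chaotic, in any dimension.

The perturbation is

$$V=\sum_{x<y}\sum_{a,b}\sqrt{w_{xy}/3}\;J_{xy}^{ab}\,\sigma_x^a\sigma_y^b, \tag{2}$$

with independent standard Gaussian $J_{xy}^{ab}$. The matrix $w$ is symmetric and positive semidefinite, with

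$$0\le w_{xy}\le 1/z,\qquad \sum_y w_{xy}=1. \tag{3}$$

Its diagonal does not enter $V$. We call $z$ the coordination number. One example is $w_{xy}=1/n$. Another is the finite-range kernel $w_{xy}=\prod_{i=1}^dR^{-1}(1-|x_i-y_i|/R)_+$ on a large $d$-dimensional torus, with $z=R^d$.

We write $\tau=2^{-n}\mathrm{Tr}$ for the infinite-temperature state and $A(t)=e^{iHt}Ae^{-iHt}$. For random matrices we put $\langle F,G\rangle=\mathbb E\,\tau(F^*G)$, with norm $\|\cdot\|_2$. The operator norm is $\|\cdot\|$.

For an observable with vanishing equilibrium value, the law of Ref. [1] reads

$$\langle A\rangle_{\rho(t)}=|g(t)|^2\,\langle A\rangle_{\rho_0(t)}, \tag{4}$$

where $\rho_0(t)$ evolves under $H_0$ and $g$ does not depend on $A$.

For finite band width, (4) is incompatible with few-body perturbations already at order $t^2$. Take a Pauli string $A$ and $\rho=2^{-n}(1+A)$. A centered random perturbation changes the mean $t^2$ coefficient by $-\frac12\lambda^2\|[V,A]\|_2^2$, so (4) requires this quantity to be independent of $A$. Now a string on $p$ sites anticommutes with a uniformly random one-site string with probability $2p/3n$. For a random two-site string, this probability is multiplied by $2-\frac{4(p-1)}{3(n-1)}$. Hence (4) requires terms in $V$ that act on at least $(3n+1)/4$ spins.

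We therefore focus on the time scale. In terms of the strength $\alpha$ and the band width $\Delta_v$, the rates of Ref. [1] are $2\pi\alpha\lambda^2$ at weak coupling and $\lambda\sqrt{8\alpha\Delta_v}$ at strong coupling. With the normalization $2\alpha\Delta_v=1$ per spin and with $\Delta_v=W$, the smaller of them agrees within constant factors with

$$\Gamma:=\lambda^2/\Delta,\qquad \Delta^2:=4W^2+8\lambda^2. \tag{5}$$

## III. Main results

Our first and principal result is an upper bound on the relaxation time.

**Theorem 1.** There are an absolute constant $c_0$ and numbers $q_x\ge1$, depending only on $H_0,w,\lambda$ and satisfying $n^{-1}\sum_xq_x\le13$, with the following property. Let $T>1/\Gamma$, $\epsilon>0$ and $z\ge z_0(k,\ell,W,\lambda,T,\epsilon)$. Let $A$ be Hermitian and act on a set $X$ of $\ell$ sites, with $\tau(A)=0$ and $\|A\|\le1$. Then, with probability at least $1-\epsilon$,

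$$\frac1{|\mathcal I|}\int_{\mathcal I}\langle A\rangle_{\rho(t)}^2\,dt\;\le\; c_0\,2^n\mathrm{Tr}\rho^2\;\frac{q_X}{\ln\Gamma T},\qquad q_X:=\sum_{x\in X}q_x, \tag{6}$$

simultaneously for all initial states $\rho$ and all time intervals $\mathcal I$ of length at least $T$. If no $Z$ meets both $X$ and its complement, $1/\ln\Gamma T$ may be replaced by $(\Gamma T)^{-1/(c_0\ell)}$.

If $j$ spins are prepared arbitrarily and the others are at infinite temperature, then $2^n\mathrm{Tr}\rho^2\le2^j$. If $H_0$ and $w$ are translation invariant, then $q_x\le13$ at every site. Since $z_0$ is independent of $n$, the theorem covers a fixed large interaction range in arbitrarily large volumes. The interval $\mathcal I$ may lie arbitrarily late, also beyond the Heisenberg time.

Our second result shows that $\Gamma$ cannot be improved by more than a constant factor.

**Theorem 2.** Let $H_0=\sum_xh_x\sigma_x^3+H_{\rm cl}$. Here the $h_x$ are independent and uniform on $[-W/2,W/2]$, and $H_{\rm cl}$ is any fixed function of the $\sigma_x^3$ obeying (1) with $W/2$. Averaging also over the fields, we have for all $n$, $z$ and $x$

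$$\mathbb E\,\tau\big(\sigma_x^3(t)\sigma_x^3\big)\ge1-\min\{4\pi\lambda^2|t|/W,\;4\lambda^2t^2\}. \tag{7}$$

In particular, the left side is at least $1/2$ for $\Gamma|t|\le1/90$.

The third result is the relaxation law that replaces (4). Let $\xi_x^a(t)$ be independent, centered, stationary real Gaussian processes with covariances $D_x(t)$. Let $U_\xi(t)$ be the propagator of

$$H_\xi(t)=H_0+\sum_{x,a}\xi_x^a(t)\sigma_x^a,$$

and put $\alpha_tA=U_\xi(t)^*AU_\xi(t)$. We denote the noise average by $\mathbb E_D$.

**Theorem 3.** The equations

$$D_x(t)=\frac{\lambda^2}3\sum_{y,b}w_{xy}\,\mathbb E_D\,\tau(\sigma_y^b\,\alpha_t\sigma_y^b) \tag{8}$$

have exactly one solution in continuous covariance functions. If $A$ and $B$ act on at most $\ell$ sites and have norm at most 1, then

$$\sup_{|t|\le T}\mathbb E\,\big|\tau(BA(t))-\mathbb E_D\tau(B\,\alpha_tA)\big|^2\to0\qquad(z\to\infty). \tag{9}$$

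For fixed $k,\ell,W,\lambda,T$, the convergence is uniform in $n,H_0,w,A,B$.

## IV. Reduction to self-consistent noise

This section proves Theorem 3. We take $t\ge0$, negative times being analogous. The symbol $o(1)$ refers to $z\to\infty$, with the uniformity just stated.

### A. Locality and uniqueness

Write $\beta=(x,a)$, and let $\partial_{\beta,s}$ be the functional derivative with respect to $\xi_\beta(s)$. For $0<s'<s<t$, Duhamel's formula gives

$$\partial_{\beta,s}\alpha_tA=i[\alpha_s\sigma_\beta,\alpha_tA],\qquad
\partial_{\gamma,s'}\partial_{\beta,s}\alpha_tA=i[\alpha_{s'}\sigma_\gamma,\partial_{\beta,s}\alpha_tA]. \tag{10}$$

The derivatives vanish at times outside $[0,t]$.

We use the Lieb–Robinson bound in the following form [4]. If $A$ acts on $X$ and $Q$ acts on $X'$, then

$$\|[\alpha_sQ,\alpha_tA]\|\le2\|Q\|\|A\|\sum_{j\ge0}\frac{(2|t-s|)^j}{j!}\sum_{Z_1,\dots,Z_j}\prod_i\|h_{Z_i}\|, \tag{11}$$

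where consecutive sets in the chain $X,Z_1,\dots,Z_j,X'$ must intersect. The one-site noise does not appear, since it is removed by an interaction picture that preserves supports and norms. The bound remains valid if some $h_Z$ are omitted.

The chains of length $j$ from $X$, each counted once for every site of its last set, have total weight at most $\ell(kW)^j$. Therefore $\sum_\beta\|[\alpha_s\sigma_\beta,\alpha_tA]\|\le6\ell e^{2kWt}$.

Let $\xi,\xi'$ be independent noises with covariances $D,D'$, and interpolate along $\sqrt\theta\,\xi+\sqrt{1-\theta}\,\xi'$. By Gaussian integration by parts, the $\theta$-derivative of $\mathbb E\tau(B\alpha_tA)$ is

$$\sum_{\beta=(x,a)}\iint_{0<s'<s<t}(D_x-D'_x)(s-s')\;\mathbb E\,\tau(B\,\partial_{\beta,s'}\partial_{\beta,s}\alpha_tA)\,ds'ds .$$

With (10) it follows that

$$\big|(\mathbb E_D-\mathbb E_{D'})\tau(B\alpha_tA)\big|\le12\ell te^{2kWt}\int_0^t\max_x|D_x(u)-D_x'(u)|\,du. \tag{12}$$

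Denote the right side of (8) by $\mathcal TD$. By stationarity, $\mathcal T$ preserves the class of continuous covariance functions with $D_x(0)=\lambda^2$. This class is closed under locally uniform limits. By (12), Picard iteration converges to a fixed point, which is unique by Gronwall's lemma.

### B. Cavity argument

Let $Y$ be the union of $X$ and all sets in chains of length at most $r$ from $X$. Its size is bounded in terms of $k,\ell,r$. Let $H^Y$ be $H$ without the terms of $V$ that touch $Y$, and let $Q^Y(t)$ denote the evolution under $H^Y$. Put $c_y^b(t)=\mathbb E\tau(\sigma_y^b(t)\sigma_y^b)$.

The Appendix proves two decoupling estimates. Let $0\le p_y\le1/z$ with $\sum_yp_y\le1$, and let $Q$ act on boundedly many sites, with $\|Q\|\le1$. Then

$$\sum_yp_y\big\|[Q^Y(t),\sigma_y^b]\big\|_2^2=o(1), \tag{13}$$

$$\Big\|\sum_yp_y\big(\sigma_y^{b,Y}(t)\sigma_y^b-c_y^b(t)\big)\Big\|_2=o(1). \tag{14}$$

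The terms of $V$ with both sites in $Y$ have total 2-norm $O(z^{-1/2})$, so Duhamel's formula allows us to drop them. What remains is $H^Y$ plus the couplings between $x\in Y$ and $y\notin Y$. We expand $\tau(BA(t))$ in a Dyson series in these couplings and average over them by Wick's rule. They are independent of $H^Y$. The term of order $2j$ is bounded by $(6|Y|\lambda^2t^2)^j/j!$, so it suffices to treat each pairing separately.

In a pairing, each pair attached to $(x,a)$ contributes

$$\frac{\lambda^2}3\sum_{y\notin Y}\sum_b w_{xy}\;\cdots\sigma_y^{b,Y}(s)\cdots\sigma_y^{b,Y}(s')\cdots$$

under the trace. All other factors are evolved local operators of norm at most 1. By (13) and the Cauchy–Schwarz inequality, the two displayed factors can be moved next to each other at a cost $o(1)$. By (14), their weighted sum can then be replaced by the number $\tilde D_x(s-s')$, where

$$\tilde D_x(t):=\frac{\lambda^2}3\sum_{y,b}w_{xy}c_y^b(t).$$

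Restoring the sites $y\in Y$ in this sum costs $O(1/z)$. Doing this for every pair yields precisely Wick's rule for independent classical noises with covariances $\tilde D_x$. Up to $o(1)$, we may thus compute $\mathbb E\tau(BA(t))$ with the Hamiltonian $H^Y+\sum_{x\in Y,a}\xi_x^a(t)\sigma_x^a$.

This Hamiltonian and $H_\xi$ have the same terms inside $Y$. In both, the only terms joining $Y$ to its complement are some of the $h_Z$. By Duhamel's formula and (11), both evolutions of $A$ differ from the one generated inside $Y$ by at most $2tW\ell\sum_{j\ge r}(2kWt)^j/j!$. Letting first $z$ and then $r$ tend to infinity gives

$$\mathbb E\tau(BA(t))=\mathbb E_{\tilde D}\tau(B\alpha_tA)+o(1). \tag{15}$$

The choice $A=B=\sigma_y^b$ shows that $\tilde D=\mathcal T\tilde D+o(1)$. By (12) and Gronwall's lemma, $\tilde D=D+o(1)$. Another use of (12) replaces $\tilde D$ by $D$ in (15).

### C. Typicality

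Let $P_e$ run over the two-site strings in (2). The derivative of $\tau(BA(t))$ with respect to $J_e$ is

$$i\lambda\sqrt{w_e/3}\int_0^t\tau\big(P_e(s)[A(t),B]\big)\,ds .$$

For each $s$, the $P_e(s)$ are orthonormal with respect to $\tau$. Bessel's inequality and the Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ give

$$\operatorname{Var}\tau(BA(t))\le\frac{4\lambda^2t^2}{3z}.$$

This completes the proof of Theorem 3.

## V. Universal bound on the relaxation time

We now prove Theorem 1. Until Sec. V E we work with the noise that solves (8).

The idea is to compare averages of $A$ over two different times. If the longer average retains an overlap with $A$, it must be sensitive to the noise, whereas the shorter one is less sensitive. The two must therefore differ, so memory is lost on every time scale beyond $1/\Gamma$.

### A. Spectral formulation

For a noise-dependent matrix $G$, put

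$$(\alpha_tG)(\xi)=U_\xi(t)^*\,G(\xi(\cdot+t))\,U_\xi(t).$$

By stationarity, $\alpha_t=e^{iLt}$ is a strongly continuous unitary group for $\langle\cdot,\cdot\rangle$. It preserves products and essential suprema of operator norms.

Since the Fourier transform of a product is a convolution, frequencies add under multiplication [5]. Precisely, if $G$ and a bounded $G'$ have compact spectral supports $\Sigma$ and $\Sigma'$ with respect to $L$, then $GG'$ and $G'G$ have spectral support in $\Sigma+\Sigma'$.

Let $\mu_x$ be the mean of the spectral measures of $L$ in the three vectors $\sigma_x^a$. It is a symmetric probability measure. By (8), the noise at $x$ has the spectral measure

$$\nu_x=\lambda^2\sum_yw_{xy}\mu_y. \tag{16}$$

Moreover, $\|\alpha_t\sigma_x^a-\sigma_x^a\|_2\le|t|\,\|[H_\xi(0),\sigma_x^a]\|_2\le|t|\Delta$. Fatou's lemma gives

$$\int\omega^2\mu_x(d\omega)\le\Delta^2. \tag{17}$$

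### B. Most frequencies are resonant

Divide the frequency axis symmetrically into bins $I$ of width $\eta$, centered at the multiples of $\eta$. Call $I$ *resonant at $x$* if $\nu_x(I)\ge\eta^2$, that is, if the noise amplitude in the bin is at least its width. Let $\Sigma_x$ be the union of these finitely many bins, and put $\delta_x(\eta)=1-\mu_x(\Sigma_x)$. We claim that

$$\frac1n\sum_x\delta_x(\eta)\le4(\eta/\Gamma)^{2/3}\qquad\text{for }\eta\le\Gamma. \tag{18}$$

Fix a bin $I$. Let $v_x=\mu_x(I)$ if $I$ is not resonant at $x$, and $v_x=0$ otherwise. The matrix $w$ is positive semidefinite and has the constant vector as an eigenvector with eigenvalue 1. Together with (16), this gives

$$\frac1n\Big(\sum_xv_x\Big)^2\le\sum_{x,y}v_xw_{xy}v_y\le\sum_xv_x\frac{\nu_x(I)}{\lambda^2}\le\frac{\eta^2}{\lambda^2}\sum_xv_x .$$

Each bin thus contributes at most $\eta^2/\lambda^2$ to the left side of (18). At most $2\Omega/\eta+2$ bins meet $[-\Omega,\Omega]$. By (17), the others together contribute at most $\Delta^2/\Omega^2$. The choice $\Omega=\Delta(\Gamma/\eta)^{1/3}$ proves (18).

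We now define

$$q_x:=1+\int_0^\Gamma\delta_x(\eta)\,(\Gamma/\eta)^{1/3}\,\frac{d\eta}\eta. \tag{19}$$

By (18), the mean of the $q_x$ is at most 13. In the translation-invariant case they are all equal, because the solution of (8) is unique.

### C. Sensitivity of a time average

Let $A\ne0$ be as in Theorem 1, with spectral measure $\mu_A$. Fix a frequency $\omega_0$ and put

$$F:=\eta\int_0^\infty e^{-(\eta+i\omega_0)t}\alpha_tA\,dt=\frac{\eta}{\eta-i(L-\omega_0)}A .$$

Our aim is to bound

$$m(\eta):=\int\frac{\eta^2\,\mu_A(d\omega)}{\eta^2+(\omega-\omega_0)^2}=\|F\|_2^2=\operatorname{Re}\langle A,F\rangle. \tag{20}$$

This function is positive, nondecreasing and at most 1. For $K\ge1$, let $F_K$ be defined like $F$, with $K\eta$ in place of $\eta$.

From now on $\beta$ and $\gamma$ run over $X\times\{1,2,3\}$. Define the seminorm $S$ by

$$S(G)^2=\sum_\beta\|[\sigma_\beta,G]\|_2^2 .$$

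If $G=\sum_PG_PP$ is the expansion in Pauli strings, then $S(G)^2=8\sum_P|X\cap\operatorname{supp}P|\;\mathbb E|G_P|^2$. Since $A$ consists of strings meeting $X$, we obtain

$$S(G)\le\sqrt{8\ell}\,\|G\|_2,\qquad m(\eta)\le S(F). \tag{21}$$

Next we split off a weak part of the noise. Let $\nu_x'\le\nu_x$ be obtained by rescaling $\nu_x$ to mass $\eta^2$ on each resonant bin and deleting it elsewhere. Put

$$f_{x,K}(\omega)=\int\frac{\nu_x'(d\omega')}{K^2\eta^2+(\omega-\omega')^2}.$$

Summing over bins gives

$$f_{x,K}\le\frac1{K^2}+2\sum_{j\ge0}\frac1{K^2+j^2}\le\frac7K,\qquad
f_{x,1}(\omega)\ge\frac15\ \ \text{if }\operatorname{dist}(\omega,\Sigma_x)\le\eta. \tag{22}$$

Realize $\xi_\beta$, for $\beta=(x,a)$, as a sum of two independent stationary Gaussian processes with spectral measures $\nu_\beta':=\nu_x'$ and $\nu_x-\nu_x'$. Expand the first as $\sum_jg_{\beta j}e_{\beta j}(s)$ with independent standard Gaussians $g_{\beta j}$, so that

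$$\sum_je_{\beta j}(s)e_{\beta j}(s')=\int e^{i\omega(s-s')}\nu'_\beta(d\omega). \tag{23}$$

Let $\nabla$ be the gradient in these Gaussians and $N=\sum(g\partial_g-\partial_g^2)$ the Ornstein–Uhlenbeck operator. For square-integrable functions with square-integrable first and second derivatives, one has [6]

$$\langle NF,G\rangle=\langle\nabla F,\nabla G\rangle,\qquad\|NF\|_2^2=\|\nabla F\|_2^2+\|\nabla^2F\|_2^2. \tag{24}$$

The bounds below verify this integrability for $F$ and $F_K$.

By (10), for $s>0$,

$$\partial_{\beta,s}F=ie^{-(\eta+i\omega_0)s}\alpha_s[\sigma_\beta,F].$$

Its Fourier transform in $s$ is $i\mathcal R(\omega)[\sigma_\beta,F]$, where $\mathcal R(\omega)=[\eta-i(L-\omega_0+\omega)]^{-1}$. Equation (23) and the spectral theorem yield

$$\|\nabla F\|_2^2=\sum_\beta\int\nu'_\beta(d\omega)\,\big\|\mathcal R(\omega)[\sigma_\beta,F]\big\|_2^2
=\sum_\beta\big\langle[\sigma_\beta,F],f_{x,1}(L-\omega_0)[\sigma_\beta,F]\big\rangle. \tag{25}$$

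The same calculation for $F_K$, with unchanged $\nu'$, produces $f_{x,K}$. Hence

$$\|\nabla F_K\|_2\le\sqrt{7/K}\;S(F_K). \tag{26}$$

The second derivative $\partial_{\gamma,s'}\partial_{\beta,s}F$ is the sum of its parts with $s'<s$ and $s<s'$, which have equal norms. By (10), the first part has the Fourier transform

$$-\mathcal R(\omega+\omega')\big[\sigma_\gamma,\mathcal R(\omega)[\sigma_\beta,F]\big].$$

By (22), $\int\nu'_\gamma(d\omega')\|\mathcal R(\omega+\omega')G\|_2^2\le7\|G\|_2^2$ for all $G$ and $\omega$. Summing over $\gamma$ with (21), and then using (25), gives $\|\nabla^2F\|_2^2\le4\cdot7\cdot8\ell\,\|\nabla F\|_2^2$. With (24),

$$\|NF\|_2\le15\sqrt\ell\,\|\nabla F\|_2. \tag{27}$$

We also need a lower bound on the sensitivity. Put

$$\tilde F=(1-|L-\omega_0|/\eta)_+A .$$

This is an average of $e^{-i\omega_0t}\alpha_tA$ against the Fejér probability density, so $\|\tilde F\|\le1$. Its frequencies lie within $\eta$ of $\omega_0$.

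Let $\chi_x$ be the spectral projection of $L$ on $\{\omega:\operatorname{dist}(\omega-\omega_0,\Sigma_x)\le\eta\}$. Split $\sigma_\beta$ into its spectral parts inside and outside $\Sigma_x$. Since frequencies add, $1-\chi_x$ annihilates the commutator of the first part with $\tilde F$. The squared norms of the second parts sum to $3\delta_X$, where $\delta_X:=\sum_{x\in X}\delta_x(\eta)$. Therefore

$$\sum_\beta\|(1-\chi_x)[\sigma_\beta,\tilde F]\|_2^2\le12\,\delta_X .$$

On the other hand, (22) and (25) give $\sum_\beta\|\chi_x[\sigma_\beta,F]\|_2^2\le5\|\nabla F\|_2^2$. Altogether,

$$S(F)\le\sqrt5\,\|\nabla F\|_2+S(F-\tilde F)+\sqrt{12\,\delta_X}. \tag{28}$$

### D. Comparison of two time scales

By (24),

$$\|\nabla F\|_2^2=\langle NF,F-F_K\rangle+\langle\nabla F,\nabla F_K\rangle .$$

Inserting (26) and (27) gives

$$\|\nabla F\|_2\le15\sqrt\ell\,\|F-F_K\|_2+\sqrt{7/K}\,\big[S(F)+S(F-F_K)\big]. \tag{29}$$

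Both differences $F-F_K$ and $F-\tilde F$ are controlled by the derivative of $m$. With $u=(\omega-\omega_0)/\eta$,

$$\eta m'(\eta)=\int\frac{2u^2}{(1+u^2)^2}\,\mu_A(d\omega),$$

and

$$\Big|\frac1{1-iu}-\frac1{1-iu/K}\Big|\le\frac{K|u|}{1+u^2},\qquad
\Big|\frac1{1-iu}-(1-|u|)_+\Big|\le\frac{4|u|}{1+u^2}.$$

Thus $\|F-F_K\|_2\le K\sqrt{\eta m'}$ and $\|F-\tilde F\|_2\le4\sqrt{\eta m'}$.

Now choose $K=140$ and substitute (29) into (28). The coefficient of $S(F)$ on the right is $\sqrt{35/K}=1/2$, so this term can be absorbed on the left. With (21) we reach the central inequality

$$m(\eta)^2\le S(F)^2\le c_1\big[\ell\,\eta m'(\eta)+\delta_X(\eta)\big], \tag{30}$$

where $c_1\ge3$ is an absolute constant.

Let $\eta<\Gamma$ and $\kappa=\frac12\ln(\Gamma/\eta)$. Divide (30) by $m^2$ and integrate against $d\eta'/\eta'$ from $\eta$ to $\sqrt{\eta\Gamma}$. The monotonicity of $m$ and (19) give

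$$\kappa\le\frac{c_1\ell}{m(\eta)}+\frac{c_1q_Xe^{-\kappa/3}}{m(\eta)^2}.$$

One of the two terms is at least $\kappa/2$. Since $e^{-\kappa/3}\le3/\kappa$ and $q_X\ge\ell\ge1$, either case implies

$$m(\eta)\le\frac{4c_1q_X}{\ln(\Gamma/\eta)}. \tag{31}$$

If no $Z$ joins $X$ to its complement, then $F$ acts on $X$ and is traceless for every noise path. In that case $m=\|F\|_2^2\le S(F)^2$. With $\theta=1/(c_1\ell)\le1/3$, the second inequality in (30) yields $(\eta^{-\theta}m)'\ge-\eta^{-\theta-1}\delta_X$. Integrating up to $\Gamma$ and using (19), we get

$$m(\eta)\le q_X(\eta/\Gamma)^\theta. \tag{32}$$

Both bounds hold for every $\omega_0$.

### E. Return to the isolated system

For a given $V$, decompose $A(t)=\sum_\omega e^{i\omega t}A_\omega$ over the distinct energy differences of $H$. The $A_\omega$ are orthogonal with respect to $\tau$, and we keep those with $a_\omega:=\tau(A_\omega^*A_\omega)>0$. The analogue of (20) is

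$$m^V(\eta,\omega_0)=\sum_\omega\frac{\eta^2a_\omega}{\eta^2+(\omega-\omega_0)^2}=\frac\eta2\int e^{-\eta|t|-i\omega_0t}\,\tau(AA(t))\,dt .$$

The same integral with $\langle A,\alpha_tA\rangle$ gives $m$. By Theorem 3, $\mathbb E\sup_{\omega_0}|m^V-m|=o(1)$ at $\eta=1/T$. Since $q_X\ge1$, we can choose $z_0$ uniformly so that, with probability at least $1-\epsilon$, $\sup_{\omega_0}m^V(1/T,\omega_0)$ is at most twice the applicable bound (31) or (32). By monotonicity, the same number bounds $m^V$ for all $\eta\le1/T$.

Write $\langle A\rangle_{\rho(t)}=\sum_\omega r_\omega e^{i\omega t}$. Bessel's inequality gives $\sum_\omega|r_\omega|^2/a_\omega\le2^n\mathrm{Tr}\rho^2$. Let $t_0$ be the midpoint of $\mathcal I$ and $\eta=1/|\mathcal I|$. The uniform density on $\mathcal I$ is at most $2\eta e^{-\eta|t-t_0|}$. Hence the left side of (6) is at most

$$4\sum_{\omega,\omega'}\frac{\eta^2|r_\omega||r_{\omega'}|}{\eta^2+(\omega-\omega')^2}\le4\sum_\omega\frac{|r_\omega|^2}{a_\omega}\,m^V(\eta,\omega).$$

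Here we used $2|r_\omega r_{\omega'}|\le|r_\omega|^2a_{\omega'}/a_\omega+|r_{\omega'}|^2a_\omega/a_{\omega'}$. This proves Theorem 1 with $c_0=32c_1$.

## VI. Comparison with related previous works

The closest rigorous result on the golden-rule time is due to Erdős, Henheik, Reker and Riabov [7]. They prove a version of (4) in a kinetic limit, for Wigner perturbations and a regular density of states. They obtain the full decay function, which we do not, but their perturbation is not few-body. Tasaki's recent thermalization theorem [8] likewise uses a random perturbation on the whole Hilbert space. For few-body perturbations, Mallayya, Rigol and De Roeck [9] derived golden-rule rates under assumptions on the unperturbed dynamics and tested them numerically. Rigorous prethermalization theory [10] bounds lifetimes from below.

Pilatowsky-Cameo and Choi [11] prove thermalization of translation-invariant local systems at high temperature, assuming nondegenerate energy gaps. They do not need a large coordination number, but their time bound is expected to grow exponentially with the system size. Other works deduce equilibration from spectral information or from the decay of autocorrelations [12,13], and Sec. V E follows this line. The new ingredient here is a proof of the required decay, at the optimal scale and uniformly in $H_0$.

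Self-consistent fields as in (8) originate in quantum spin-glass theory [14]. At infinite temperature they were used by Faoro, Ioffe and Kitaev [15] and developed by Gräßer et al. [16]. Theorem 3 proves this known picture in the presence of a general $H_0$. If the commuting Gaussian noise is replaced by a semicircular one, the averaged propagator obeys a Kraichnan equation [17]. The equation for $g$ in Ref. [1] is of that type.

The resonance condition of Sec. V B is in the spirit of Chirikov's overlap criterion [18]. The derivative formula behind (25) is a classical counterpart of the pull-through formula of quantum field theory. We are not aware of a precedent for inequality (30).

## VII. Examples

### A. Random-field Ising systems

We prove Theorem 2, taking $t>0$. Fix $x$, all couplings, and all fields except $h=h_x$. Write

$$H=h\sigma_x^3+H_\parallel+H_\perp,$$

where $H_\parallel$ commutes and $H_\perp$ anticommutes with $\sigma_x^3$. By (2), $\mathbb E\tau(H_\perp^2)\le2\lambda^2$. Put $C(h)=\tau(\sigma_x^3(t)\sigma_x^3)$. Then

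$$1-C=\tfrac12\tau\big((\sigma_x^3(t)-\sigma_x^3)^2\big)\le2t^2\tau(H_\perp^2),$$

which gives the quadratic bound in (7).

The linear bound is an operator version of the Zakharov–Shabat trace formula [19]. Let $\Pi_\pm=(1\pm\sigma_x^3)/2$, and consider the contractions

$$u_\pm=\Pi_\pm e^{i(h\sigma_x^3+H_\parallel)t}e^{-iHt}\Pi_\pm .$$

Put $\phi_\pm(h)=\tau(\Pi_\pm-u_\pm)$. For real $h$ we have $\operatorname{Re}\phi_\pm\ge0$ and

$$1-C(h)=2\sum_\pm\tau(\Pi_\pm-u_\pm^*u_\pm)\le4\sum_\pm\operatorname{Re}\phi_\pm(h).$$

With $H_\perp(s)=e^{iH_\parallel s}H_\perp e^{-iH_\parallel s}$, the Dyson series begins with

$$\phi_+(h)=\iint_{0<s'<s<t}e^{2ih(s-s')}\,\tau\big(\Pi_+H_\perp(s)H_\perp(s')\big)\,ds'ds-\cdots .$$

Its $j$th term contains $j$ factors $e^{2ih(s_i-s_i')}$ with $s_i>s_i'$. Hence $\phi_+$ is bounded and analytic in the closed upper half-plane. At $h=iy$, the $j$th term is at most $(\|H_\perp\|^2t/2y)^j$ in modulus. It follows that $y\phi_+(iy)\to\frac t2\tau(\Pi_+H_\perp^2)$ as $y\to\infty$. Poisson's formula and monotone convergence give

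$$\int_{\mathbb R}\operatorname{Re}\phi_+(h)\,dh=\lim_{y\to\infty}\pi y\operatorname{Re}\phi_+(iy)=\frac{\pi t}2\,\tau(\Pi_+H_\perp^2).$$

The same argument applies to $\phi_-$ in the lower half-plane. Thus $\int(1-C)\,dh\le2\pi t\,\tau(H_\perp^2)$. Since $1-C\ge0$ and $h$ has density at most $1/W$, (7) follows.

For the last assertion of Theorem 2, use the linear bound if $\lambda\le W$, where $\Gamma\ge\lambda^2/(\sqrt{12}\,W)$. Use the quadratic bound otherwise, where $\Gamma\ge\lambda/\sqrt{12}$.

At weak coupling and large $z$, Theorems 1 and 2 together show that the local integrals of motion of these interacting models have a lifetime of exact order $W/\lambda^2$.

### B. Pure product states

Let $H_0$ again be arbitrary. Prepare a product state $|s\rangle$ with $\sigma_x^3|s\rangle=s_x|s\rangle$, and monitor the imbalance

$$M_s(t)=\frac1n\sum_xs_x\langle s|\sigma_x^3(t)|s\rangle,\qquad M_s(0)=1.$$

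This is a diagonal matrix element of $n^{-1}\sum_x\sigma_x^3(t)\sigma_x^3$. Since $n\ge z$, we may apply (14) with $Y=\emptyset$ and $p_y=1/n$. It shows that $M_s(t)$ is close to $n^{-1}\sum_xc_x^3(t)$ in mean square over $s$ and $V$. Jensen's inequality and Theorem 1 with $\rho=2^{-n}(1+\sigma_x^3)$ then give

$$\mathbb E\;2^{-n}\sum_s\frac1T\int_0^TM_s(t)^2\,dt\le\frac{26\,c_0}{\ln\Gamma T}+o(1).$$

The same time scale therefore governs the loss of a macroscopic pattern for most of these far-from-equilibrium pure states.

## VIII. Conclusions

For the two-body ensembles (2) at large coordination number and infinite temperature, the worst-case local relaxation time is of order $\sqrt{W^2+\lambda^2}/\lambda^2$. Correlations between matrix elements rule out the common damping function of random matrix theory. They leave intact its golden-rule scale and the crossover to $1/\lambda$ at strong coupling.

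Several limitations remain. The threshold $z_0$ is not explicit, and the constant $c_0$ is very large. The bound concerns time averages, and we do not claim that its logarithmic dependence on $\Gamma T$ is optimal. Finite temperatures and the decay of extensive conserved charges are not covered. The most interesting next step would be to determine how fast $z$ must grow as $\lambda\to0$.

## Appendix: Proof of Eqs. (13) and (14)

Call the $h_Z$ and the summands of $\lambda V$ *terms*, and write $\mathrm{ad}=[H^Y,\cdot\,]$, allowing $Y=\emptyset$. Let $Q$ act on the set $X'$. Then $\mathrm{ad}^jQ$ is a sum over sequences of $j$ terms that *grow from* $X'$, meaning that each term overlaps $X'$ or an earlier term.

A *diagram* is a sequence of terms together with a partition of its $V$-terms into pairs of identical terms. Its weight is the product of $\|h_Z\|$ for each $H_0$-term and $\lambda^2w_{xy}/3$ for each pair. By Wick's rule, a diagram with $j$ terms contributes at most $2^j$ times its weight to an averaged trace of nested commutators.

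The terms overlapping a given site have total weight at most $v=W+3\lambda^2$. At step $i$ of a growing sequence, at most $|X'|+ki$ sites are covered, and at most $i$ earlier terms are available to complete a pair. Consequently,

$$\|\mathrm{ad}^jQ\|_2^2=\mathbb E\tau(Q^*\mathrm{ad}^{2j}Q)\le\prod_{i=1}^{2j}2\big[(|X'|+ki)v+i\big]\le(c^jj!)^2, \tag{A1}$$

with $c$ independent of $n$ and $z$.

Consider the two Hilbert-space-valued functions of $t$ given by $(\sqrt{p_y}\,[Q^Y(t),\sigma_y^b])_y$ and by the sum in (14). By (A1) and unitary invariance, their $j$th derivatives are bounded by $2c^jj!$ on the whole real axis. If every derivative is $o(1)$ at one point, Taylor expansion and dominated convergence show the same uniformly within distance $1/(2c)$. Finitely many such steps cover any bounded interval. It therefore suffices to treat each derivative at $t=0$.

Call a diagram *attached to* $X'$ if each connected component of its overlapping terms meets $X'$. Such a diagram can be reordered so that it grows from $X'$. The count above thus bounds the total weight of attached diagrams with $j$ terms by a constant $c(j,|X'|)$. Each covers at most $|X'|+kj$ sites, counting those of $X'$. Hence

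$$\sum_yp_y\sum_{\substack{\text{diagrams with $j$ terms,}\\ \text{attached to }X',\ \text{covering }y}}\text{weight}\;=\;O(1/z). \tag{A2}$$

Only diagrams covering $y$ contribute to $\|[\mathrm{ad}^jQ,\sigma_y^b]\|_2^2$. Thus (A2) proves (13).

For (14), put $G_y=(\mathrm{ad}^j\sigma_y^b)\sigma_y^b$. Replacing $H^Y$ by $H$ changes $\mathbb E\tau(G_y)$ only through diagrams that grow from $y$ and touch $Y$. These are attached to $Y$ and cover $y$. By (A2), the $p$-weighted change is $O(1/z)$.

It remains to bound

$$\sum_{y,y'}p_yp_{y'}\Big[\mathbb E\tau(G_y^*G_{y'})-\overline{\mathbb E\tau(G_y)}\;\mathbb E\tau(G_{y'})\Big].$$

Expand $G_y$ and $G_{y'}$ into sequences. If two sequences cover disjoint sets of sites, both the trace and the expectation factorize, and their contributions cancel. Otherwise, both parts of the bracket are bounded by $4^j$ times the weights of diagrams with $2j$ terms that are attached to $\{y'\}$ and cover $y$. By (A2), the sum is $O(1/z)$. This proves (14).

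## References

[1] L. Dabelow and P. Reimann, Typical relaxation of perturbed quantum many-body systems, arXiv:2101.03345.

[2] L. Dabelow and P. Reimann, Phys. Rev. Lett. **124**, 120602 (2020).

[3] J. M. Deutsch, Phys. Rev. A **43**, 2046 (1991).

[4] E. H. Lieb and D. W. Robinson, Commun. Math. Phys. **28**, 251 (1972); M. B. Hastings and T. Koma, ibid. **265**, 781 (2006). For time-dependent interactions, see B. Nachtergaele, R. Sims, and A. Young, J. Math. Phys. **60**, 061101 (2019).

[5] W. Arveson, J. Funct. Anal. **15**, 217 (1974).

[6] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. (Springer, 2006), Chap. 1.

[7] L. Erdős, J. Henheik, J. Reker, and V. Riabov, Prethermalization for deformed Wigner matrices, arXiv:2310.06677.

[8] H. Tasaki, arXiv:2609.21757.

[9] K. Mallayya, M. Rigol, and W. De Roeck, Phys. Rev. X **9**, 021027 (2019).

[10] D. Abanin, W. De Roeck, W. W. Ho, and F. Huveneers, Commun. Math. Phys. **354**, 809 (2017).

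[11] S. Pilatowsky-Cameo and S. Choi, arXiv:2409.07516.

[12] A. J. Short and T. C. Farrelly, New J. Phys. **14**, 013063 (2012); L. P. García-Pintos, N. Linden, A. S. L. Malabarba, A. J. Short, and A. Winter, Phys. Rev. X **7**, 031027 (2017).

[13] A. Vikram, arXiv:2604.02417; P. Ćwikliński, arXiv:2610.16351.

[14] A. J. Bray and M. A. Moore, J. Phys. C **13**, L655 (1980); S. Sachdev and J. Ye, Phys. Rev. Lett. **70**, 3339 (1993).

[15] L. Faoro, L. Ioffe, and A. Kitaev, arXiv:1112.3855.

[16] T. Gräßer, P. Bleicker, D.-B. Hering, M. Yarmohammadi, and G. S. Uhrig, arXiv:2107.07821.

[17] A. Guionnet and C. Mazza, arXiv:math/0409274.

[18] B. V. Chirikov, Phys. Rep. **52**, 263 (1979).

[19] V. E. Zakharov and A. B. Shabat, Sov. Phys. JETP **34**, 62 (1972).
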